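# The Dimension-Free Quantum Complexity of Nonconvex-Strongly-Concave Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare quantum and classical first-order algorithms for smooth finite-sum *nonconvex-strongly-concave (NC-SC)* minimax problems, when the number of queries may not depend on the dimension. Suppose that $T$ quantum queries, of any precision, find an $\epsilon$-stationary point with some fixed positive probability in every dimension. We prove that $5T$ classical gradient queries then achieve an expected squared gradient norm of at most $\epsilon^2+\delta$, for any $\delta>0$. The classical algorithm is randomized and zero-respecting. The comparison loses an arbitrarily small amount in the class constants. It concerns instances with Lipschitz Hessians, whose Lipschitz constant is arbitrary and does not enter the query counts. Hence every classical lower bound on such instances is also a quantum lower bound, whatever its proof. Under averaged smoothness, with condition number $\kappa\ge3$, small $\epsilon$, and any positive bound on the initial dual error, we obtain the quantum lower bound $\Omega(n+\min\{\sqrt n\kappa,n^{3/4}\sqrt\kappa\}L\Delta\epsilon^{-2})$. This is the best known classical rate up to logarithms.

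## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathbb R^{d_2}}\ f(x,y)\triangleq\frac1n\sum_{i=1}^n f_i(x,y).\tag{1}$$

The components are $L$-averaged smooth, and $f$ is $\mu$-strongly concave in $y$. Write $\kappa=L/\mu$ and $\Phi(x)=\max_yf(x,y)$. Given that $\Phi(0)-\inf\Phi\le\Delta$, the task is to find $\hat x$ with $\|\nabla\Phi(\hat x)\|\le\epsilon$.

Zhang, Yang, Guzmán, Kiyavash and He [1] asked for the complexity limit of this problem. For linear-span algorithms they proved $\Omega(\sqrt\kappa L\Delta\epsilon^{-2})$ when $n=1$, and $\Omega(n+\sqrt{n\kappa}L\Delta\epsilon^{-2})$ when $\kappa\ge2n$. They also gave a Catalyst method with cost $\tilde O((n+n^{3/4}\sqrt\kappa)L\Delta\epsilon^{-2})$. They left open the dependence on $n$, and deferred the removal of the span assumption. Zhou [4] has since determined the rate for randomized zero-respecting algorithms, up to logarithms. For $n=1$, Wu et al. [5] proved the lower bound for unrestricted classical algorithms.

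The finite-sum bound of [4] comes from a search problem. Each link of a chain belongs to one unknown component, and finding that component costs about $n$ queries. A quantum algorithm can query all components in superposition, and unstructured search is the standard example of a quantum speedup. Polynomial quantum speedups for stochastic and finite-sum optimization are also known [15, 16], with costs that grow with the dimension.

This leads to two questions. *Can a quantum algorithm improve the dimension-free complexity of (1)? Can this be decided without a new quantum argument for every hard instance?*

| Setting | Our quantum lower bound | Earlier lower bound of this order | Classical upper bound, up to logarithms |
|---|---|---|---|
| General ($n=1$) | $\Omega(\sqrt\kappa L\Delta\epsilon^{-2})$ | linear-span [1], zero-respecting [2], randomized [5] | [1, 28] |
| Finite sum, averaged smooth | $\Omega(n+\min\{\sqrt n\kappa,n^{3/4}\sqrt\kappa\}L\Delta\epsilon^{-2})$ | randomized zero-respecting [4] | [1] for $\kappa\ge\sqrt n$; [4] otherwise |

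**Table 1.** Dimension-free query bounds. Our entries assume $\kappa\ge3$, $\epsilon^2\le cL\Delta$, and a positive bound on the initial dual error. The upper bound of [4] is stated for zero initial dual error.

### 1.1 Contributions

- **A dequantization theorem (Theorem 3.1).** A dimension-free quantum algorithm with $T$ queries can be replaced by a classical zero-respecting algorithm with $5T$ queries. The statement holds on instances with Lipschitz Hessians, with arbitrarily small losses in the class constants and the accuracy. It assumes no zero-chain structure, so it applies even where the classical complexity is unknown. It also covers individual smoothness, strong convexity in $x$, and finite-sum minimization.

- **A quantum lower bound for finite-sum NC-SC problems (Corollary 4.2).** We prove the bounds in Table 1, under the conditions in its caption. For $\kappa\ge\sqrt n$, the Catalyst method of [1] is therefore optimal up to logarithms even among dimension-free quantum algorithms.

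The main new tool is a non-Gaussian distribution of small perturbations of a symmetric matrix $B$. Under this distribution, one exact quantum matrix-vector query depends on $B$ only through two phases, each of rank at most two and bounded strength (Lemma 3.5). The four resulting directions, together with one base point, account for the factor five.

### 1.2 Related Work

**Lower bounds for NC-SC problems.** In addition to [1, 4, 5], Li et al. [2] proved the $\sqrt\kappa$ bound using paths of dual variables. Han et al. [3] and Peng et al. [6] studied finite sums with proximal oracles. The classical instance behind our corollary is Zhou's [4], which builds on [2, 7].

**Removing span assumptions.** Resisting oracles extend span lower bounds to deterministic algorithms [7, 8]. Random rotations extend them to randomized algorithms when the instance is flat in undiscovered directions [7, 9]. For quadratics, one can add a Gaussian matrix [10] or reduce to block Krylov methods [11]. Our construction also uses a random embedding and matrix noise. Its scaled direct sums extend those used in [1].

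**Quantum optimization.** Jordan [12] showed how to compute a gradient from one quantum value query. The absence of dimension-free speedups was proved for convex minimization by Garg et al. [13], and for nonconvex stationarity by Zhang and Li [14], using specially built chains. Zhang et al. [16] gave quantum algorithms and lower bounds for finite sums. Childs et al. [17] studied quantum matrix-vector queries. Our theorem compares the quantum and classical complexities directly, without computing either.

**Techniques.** We use the hybrid argument [18], and a purified oracle in the Fourier basis as in [19]. Choosing a convenient purification is a familiar device in quantum metrology [21]. Lemma 3.4 is a small-probability form of the ordered-search lower bound [20]. Appendix D is an elementary semiclassical argument, with $1/D$ in the role of Planck's constant. The stagewise count of sign patterns follows [22].

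## 2 Preliminaries

**Notations.** We write $z=(x,y)$, $d=d_1+d_2$ and $\tilde z=(1,z)$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. The norm $\|g\|_{C^2}$ is the supremum of $|g|$, $\|\nabla g\|$ and $\|\nabla^2g\|$.

A *block combination* of vectors is a linear combination with separate coefficients for their $x$-parts and $y$-parts. Their *block span* is the set of all such combinations. It is a *block subspace*, meaning one of the form $S_x\times S_y$.

**Definition 2.1 (Function class).** Fix $n\ge1$, $L\ge\mu>0$, $\Delta>0$ and $\Delta_y\ge0$. The class $\mathcal F=\mathcal F(L,\mu,\Delta,\Delta_y)$ consists of all tuples $\mathbf f=(f_1,\dots,f_n)$ with Lipschitz Hessians, in any dimension, such that:

1. $\frac1n\sum_i\|\nabla f_i(z)-\nabla f_i(z')\|^2\le L^2\|z-z'\|^2$ for all $z,z'$;
2. $f(x,\cdot)$ is $\mu$-strongly concave, with maximizer $y^*(x)$;
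3. $\Phi(0)-\inf\Phi\le\Delta$ and $\|y^*(0)\|^2\le\Delta_y$.

A *variant* of the class adds any of the following requirements:

- each $\nabla f_i$ is $L$-Lipschitz;
- $\nabla^2_{xx}f\succeq\nu I$ for a given $\nu\in[-L,L]$;
- the curvature bounds hold for every component;
- there is no variable $y$, in which case $y$ is omitted from everything below.

For $0\le\theta\le\mu/2$, the enlarged class $\mathcal F_\theta$ has constants $L+\theta$, $\mu-\theta$, $\Delta+\theta$, $\Delta_y+\theta$ and $\nu-\theta$.

**Definition 2.2 (Size).** An instance has *size* $(d_1,d_2,M)$ if it has these dimensions, every $\nabla^2f_i$ is $M$-Lipschitz, and every $\|\nabla f_i(0)\|\le M$. An algorithm may depend on the size. A *dimension-free* query bound may not.

The smoothness and curvature conditions of $\mathcal F_\theta$ say that $(\nabla^2f_i(z))_i$ always lies in a closed convex set $\mathcal K_\theta$. These sets are preserved by direct sums and by separate rotations of $x$ and $y$. Changing each Hessian by at most $t$ in norm maps $\mathcal K_\theta$ into $\mathcal K_{\theta+t}$.

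On $\mathcal F$, the gradient $\nabla\Phi(x)=\nabla_xf(x,y^*(x))$ is $2\kappa L$-Lipschitz [28]. Hence $\|\nabla\Phi(0)\|^2\le4\kappa L\Delta$.

Suppose that $f$ and $g$ are $2L$-smooth and $\mu/2$-strongly concave in $y$, with $\|f-g\|_{C^2}\le t$. Comparing their optimality conditions gives

$$|\Phi_f-\Phi_g|\le t,\qquad\|y_f^*-y_g^*\|\le2t/\mu,\qquad\|\nabla\Phi_f-\nabla\Phi_g\|\le(1+4\kappa)t.\tag{2}$$

## 3 Limits of Quantum Algorithms for NC-SC Problems

### 3.1 Framework and Setup

**Oracle class.** A classical query $(i,p)$ returns $\nabla f_i(p)$. A quantum algorithm has a query register with countably many basis labels $\xi$, each encoding a pair $(i,p)$, and a separable workspace. Its oracle is

$$O_{\mathbf f}=\sum_\xi|\xi\rangle\langle\xi|\otimes V_\xi\big(f_i(p),\nabla f_i(p)\big).$$

Here each $V_\xi$ is an arbitrary Borel map into the unitaries of the workspace, fixed independently of $\mathbf f$. This covers bit and phase oracles of any precision, their inverses and their controlled versions. Query points may have any norm.

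**Algorithm class.** A $T$-query quantum algorithm alternates $T$ oracle calls with arbitrary unitaries. It then measures a label, whose point $\hat p=(\hat x,0)$ is the output.

A classical algorithm is *zero-respecting* if each query, and the output, is supported on coordinates that were nonzero in earlier gradient responses.

**Theorem 3.1 (Dequantization).** Let $\mathcal F$ be the class of Definition 2.1 or one of its variants. Fix $T\in\mathbb N$, $\epsilon>0$, $\rho\in(0,1]$ and $\theta\in(0,\mu/2]$. Suppose that, for every size, some $T$-query quantum algorithm satisfies

$$\mathbb P\big(\|\nabla\Phi(\hat x)\|\le\epsilon\big)\ge\rho$$

on all instances of $\mathcal F_\theta$ of that size.

Then, for every size and every $\delta>0$, some classical randomized zero-respecting algorithm with at most $5T$ gradient queries satisfies

$$\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon^2+\delta$$

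on all instances of $\mathcal F$ of that size. Its sequence of component indices is drawn independently of the instance.

The proof hides a direct sum of $N$ instances in a space of very large dimension. This section shows that a quantum algorithm can reach only points that a single classical program reaches on all $N$ instances simultaneously. Section 4 shows that such a program also works on a fresh instance.

### 3.2 Classical Programs

Fix a size $(d_1,d_2,M)$. Let $\mathcal C$ be the set of instances of $\mathcal F$ of this size, normalized by $f_i(0)=0$. By the Arzelà–Ascoli theorem, $\mathcal C$ is compact under local $C^2$ convergence. Put

$$q(x,y)=\tfrac12(L+\theta/2)\|x\|^2-\tfrac\mu2\|y\|^2,\qquad\varphi_i=f_i-q.$$

We use the same formula for $q$ in every dimension.

**Rounding.** Let $N$ be a large power of two, and set

$$K=N^2,\qquad s=N^{-5},\qquad\mathcal G=s\mathbb Z\cap[-N,N].$$

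Divide each interval between consecutive grid points into $K$ equal half-open *slots*, numbered $0,\dots,K-1$. A *shift* $u\in\{0,\dots,K-1\}$ places a *cut* at the midpoint of slot $u$ in every such interval.

The cuts divide $\mathbb R$ into intervals, each containing one grid point. A number is rounded to the grid point of its interval, with ties broken downward. A vector $z$ is rounded coordinatewise to $[z]_u$, using one shift per coordinate. Zero coordinates remain zero.

A *program* consists of the indices and all the real coefficients in the following scheme. These are fixed in advance.

> **Algorithm 1 (A $T$-stage program, run on $\mathbf f$ with shifts $u$).**
>
> Start with an empty list of vectors. For $t=1,\dots,T$:
>
> 1. Form a block combination $z_t$ of the list, and set $c_t=[z_t]_u$.
> 2. Repeat four times: take a scalar $a$ and a block combination $v$ of the list, and append
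> $$a\nabla\varphi_{i_t}(c_t)+\nabla^2\varphi_{i_t}(c_t)(v-ac_t).\tag{3}$$
>
> Finally, form a block combination $z_{T+1}$ and set $c_{T+1}=[z_{T+1}]_u$.

With finite differences in place of Hessian-vector products, a stage costs five gradients.

**Direct sums.** Take $\mathbf f^1,\dots,\mathbf f^N\in\mathcal C$, each with its own shifts $u^k$. Put $m=Nd$ and list all the shifts as $u_1,\dots,u_m$. On $\mathbb R^m$ define

$$f_i^\oplus(z)=\frac1N\sum_{k=1}^Nf_i^k(\sqrt Nz^k),\qquad\varphi_i^\oplus=f_i^\oplus-q.$$

The Hessians are block diagonal, and the two quantities in Definition 2.1(3) are averaged over $k$. Thus $\mathbf f^\oplus\in\mathcal F$, and

$$\|\nabla\Phi^\oplus(x)\|^2=\frac1N\sum_k\|\nabla\Phi^k(\sqrt Nx^k)\|^2.\tag{4}$$

For $c\in\mathcal G^m$, the *cell* $c$ is the open box of points $z$ such that $\sqrt Nz$ avoids all cuts and rounds to $c$. Write the second-order Taylor polynomial of $\varphi_i^\oplus$ at $c/\sqrt N$ as $\frac12\tilde z^\top J_{i,c}\tilde z$, with $J_{i,c}$ symmetric. Let $J'_{i,c}$ consist of its last $m$ rows.

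Run one program on all $N$ instances, concatenate the vectors, and divide by $\sqrt N$. Then (3) becomes $J'_{i_t,c}(a,v)$, where $c$ is the cell of the concatenated point $z_t$. The *reachable set* $\mathcal R\subseteq\mathbb R^m$ consists of the final points $z_{T+1}$ of all such runs in which $z_1,\dots,z_T$ lie in cells.

### 3.3 Hard Instance Construction

**Embedding.** Let $U=\mathrm{diag}(U_x,U_y)$, where $U_x\in\mathbb R^{D\times Nd_1}$ and $U_y\in\mathbb R^{D\times Nd_2}$ have independent $\mathcal N(0,1/D)$ entries. Put

$$\tilde U=\mathrm{diag}(1,U),\qquad B_{i,c}=\tilde UJ_{i,c}\tilde U^\top.$$

**Matrix noise.** Let $\mathbb S$ be the space of real symmetric matrices of order $2D+1$, with the Frobenius inner product. For $\sigma\ge1$, let $\gamma$ be the centered Gaussian density on $\mathbb S$ with covariance $(\sigma^2/D)\mathrm{Id}$. Put $\tau=\sigma^2$ and

$$h(Y)=\tau^2\,\mathrm{Re}\,(Y-\mathrm i\tau I)^{-1}=Y(I+Y^2/\tau^2)^{-1},\qquad\omega_B(Y)=\gamma(Y)^{1/2}e^{\mathrm iD\langle h(Y),B\rangle}.\tag{5}$$

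Let $\hat\omega_B$ be the unitary Fourier transform of $\omega_B$, with kernel proportional to $e^{-\mathrm iD\langle A,Y\rangle}$. Given $U$, draw the matrices $A_{i,c}$ independently, with densities $|\hat\omega_{B_{i,c}}|^2$. Their law does not involve the shifts.

**Lemma 3.2 (The noise is small).** There is a universal constant $C$ such that, if $A$ has density $|\hat\omega_B|^2$, then

$$\mathbb E\|A-B\|\le C(1+\|B\|_F)/\sigma.$$

The proof is in Appendix A.

**Gluing.** Fix a smooth nonincreasing function $\varsigma$ equal to $1$ on $(-\infty,1/3]$ and to $0$ on $[2/3,\infty)$. In each coordinate, use a rescaled copy of $\varsigma$ to smooth the indicators of the rounding intervals, within the middle third of the slots containing the cuts. Taking products gives a smooth partition of unity $(\chi_c)_{c\in\mathcal G^m}$ on $\mathbb R^m$.

Large queries are handled by a cutoff at a hidden radius. For parameters $b_0\in\mathbb N$ and $\Lambda\ge1$, take one more shift $u_0\in\{0,\dots,2^{b_0}-1\}$ and set

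$$\chi_{\rm rad}(p)=\varsigma(\Lambda^{-1}\log\|p\|-u_0),\qquad R=e^{\Lambda2^{b_0}}.$$

The hard instance on $\mathbb R^D\times\mathbb R^D$ is

$$F_i(p)=q(p)+\chi_{\rm rad}(p)\sum_{c\in\mathcal G^m}\chi_c(U^\top p)\,\tfrac12\tilde p^\top A_{i,c}\tilde p.\tag{6}$$

Let $\ell_0(p)=\lfloor\Lambda^{-1}\log\|p\|\rfloor$, with value $-1$ when $\|p\|<1$. For $j\ge1$, let $\ell_j(p)$ be the slot number of $\sqrt N(U^\top p)_j$, with value $-1$ outside $[-N,N)$. Call $p$ *safe* if $\ell_j(p)\ne u_j$ for all $0\le j\le m$. Near a safe point, each $F_i$ is exactly quadratic.

**Lemma 3.3 (Properties of $F$).** Fix $b_0$ and $\delta_1>0$. Choose $\Lambda$, then $N$, then $\sigma$ sufficiently large. There is an $M'$ such that, for all large $D$ and all choices of instances and shifts, the following hold with probability at least $1-\rho/5$ over $(U,A)$.

1. The instance $\mathbf F$ belongs to $\mathcal F_\theta$ and has size $(D,D,M')$.
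2. If $\hat p=(\hat x,0)$ is safe and $\|\nabla\Phi_F(\hat x)\|\le\epsilon$, then
$$\|\hat p\|\le R,\qquad\|U^\top\hat p\|\le2R,\qquad\|\nabla\Phi^\oplus(U_x^\top\hat x)\|\le\epsilon+\delta_1.$$

The proof is in Appendix B.

### 3.4 What a Quantum Algorithm Can Reach

From now on, the shifts are uniform and independent of each other and of $(U,A)$. We first show that unsafe points are hard to find.

**Lemma 3.4 (Hidden thresholds).** Suppose $u_j$ takes $2^b$ values. Consider a $T$-query algorithm run on $\mathbf F$, either just before a query or at the end. The expected squared norm of the part of its state with $\ell_j(p)=u_j$ is at most $(b+2)^{2T}2^{-b}$.

The proof is in Appendix C. Summing over $j$, the expected weight of unsafe points at any one time is at most

$$w=(b_0+2)^{2T}2^{-b_0}+d\,(2\log_2N+2)^{2T}/N.\tag{7}$$

At safe points the oracle uses only a product $A_{i,c}\tilde p$. Its precision is unlimited, so a small perturbation need not hide anything. The next lemma explains why the choice (5) does.

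**Lemma 3.5 (One exact query is two bounded phases).** Fix $\tilde p\ne0$. Let $\mathsf V$ act on workspace-valued functions in $L^2(\mathbb S)$ by multiplication with a unitary depending only on $A\tilde p$. View $\mathsf V$ in the Fourier variable $Y$. Then, for every $B\in\mathbb S$,

$$e^{-\mathrm iD\langle h(Y),B\rangle}\,\mathsf V\,e^{\mathrm iD\langle h(Y),B\rangle}=e^{-\mathrm iD\langle E,B\rangle}\,\mathsf V\,e^{\mathrm iD\langle E,B\rangle}.$$

Here $E=E(Y,\tilde p)\in\mathbb S$ does not depend on $B$, has rank at most two, and satisfies $\|E\|\le\tau$.

The proof is in Appendix A. As $D\to\infty$, each such phase reveals at most two vectors of the form (3). This gives the main estimate, proved in Appendix D.

**Proposition 3.6 (Reachability).** Fix $\mathbf f^1,\dots,\mathbf f^N$, the parameters $b_0,\Lambda,\sigma$, and $\delta_1>0$. For any sequence of $T$-query quantum algorithms, one for each $D$, the output $\hat p$ on $\mathbf F$ satisfies

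$$\limsup_{D\to\infty}\mathbb P\Big(\hat p\text{ is unsafe, or }\big[\|\hat p\|\le R\text{ and }\mathrm{dist}(U^\top\hat p,\mathcal R)>\delta_1\big]\Big)\le(T^2+1)w.$$

## 4 Classical Algorithms from Quantum Algorithms

### 4.1 Convergence Analysis

Fix $\delta>0$. Choose $b_0$ so that the first term of (7), multiplied by $T^2+1$, is at most $\rho/10$. Choose $\Lambda$ as in Lemma 3.3, and then $R_1$ such that

$$4\kappa L\Delta\,(3R+1)^2/R_1^2\le\delta.\tag{8}$$

These choices do not depend on $N$.

The *output* $\hat x$ of a program is the $x$-part of $c_{T+1}$ if $\|c_{T+1}\|\le R_1$, and zero otherwise. Let $\mathcal L_{\max}$ be the supremum of $\|\nabla\Phi(x)\|^2$ over $\mathcal C$ and $\|x\|\le R_1$. Define the loss of a program $P$ by

$$\mathcal L(P,\mathbf f,u)=\begin{cases}\|\nabla\Phi(\hat x)\|^2&\text{if }z_1,\dots,z_{T+1}\text{ avoid all cuts},\\ \mathcal L_{\max}&\text{otherwise.}\end{cases}$$

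When the cuts are avoided, all rounded points are locally constant in $\mathbf f$ and in the coefficients. In particular, $\mathcal L$ is upper semicontinuous in $\mathbf f$.

**Lemma 4.1 (Uniform convergence).** Let $\pi$ be a probability measure on $\mathcal C$. Draw $N$ independent pairs $(\mathbf f^k,u^k)$, with $\mathbf f^k\sim\pi$ and independent uniform shifts. Then

$$\mathbb E\sup_P\Big|\frac1N\sum_k\mathcal L(P,\mathbf f^k,u^k)-\mathbb E_{\mathbf f,u}\mathcal L(P,\mathbf f,u)\Big|\le C\mathcal L_{\max}\sqrt{\frac{\log N}N}.$$

The supremum is over programs with rational coefficients, and $C$ depends only on $n,d,T$.

*Proof.* Fix the sample and the component indices. Once the earlier rounded points are fixed, every coordinate of $z_t$ is a polynomial of degree at most $4T+1$ in the $O(T^2)$ coefficients. The next rounded points on the sample, and whether any cut is hit, are determined by the signs of at most $2dN^7$ such polynomials.

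A family of $r$ polynomials of degree at most $k$ in $W$ variables has at most $(50kr/W)^W$ sign patterns, when $r\ge W\ge2$ [25, Theorem 6.2.1]. Multiply this bound over the $T+1$ roundings and the $n^T$ index sequences. The programs then produce at most $N^{C'}$ distinct loss vectors on the sample. Symmetrization and Massart's finite-class lemma [27, Chapter 26] give the claim. ∎

**Proof of Theorem 3.1.** We prove the bound with $5\delta$ in place of $\delta$.

*Step 1: a good program for each prior.* Choose $\delta_1\le1$ so small that $(\epsilon+(2+2\kappa L)\delta_1)^2\le\epsilon^2+\delta$. Take $N$ large enough for Lemma 3.3 and for the following conditions:

- $(T^2+1)w\le\rho/5$;
- the bound in Lemma 4.1 is at most $\delta\rho/5$;
- $3R\sqrt N<N$ and $(1+2\kappa L)s\sqrt d<\delta_1$.

Fix a prior $\pi$. By Markov's inequality and Fubini's theorem, we can fix $\mathbf f^1,\dots,\mathbf f^N$ so that the supremum in Lemma 4.1 is at most $\delta$ with probability at least $1-\rho/5$ over the shifts.

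Take $\sigma$ and $M'$ from Lemma 3.3. Run the quantum algorithm for size $(D,D,M')$ on $\mathbf F$. With probability at least $4\rho/5$, the conclusions of Lemma 3.3 hold and the algorithm succeeds. The exceptional event of Proposition 3.6 and the exceptional shifts together have probability at most $2\rho/5+o(1)$. For large $D$, some outcome therefore has all the desired properties.

For the shifts of that outcome, there is a point $z=(x,y)\in\mathcal R$ with

$$\|z\|\le3R,\qquad\|\nabla\Phi^\oplus(x)\|\le\epsilon+(1+2\kappa L)\delta_1.$$

Here we apply Proposition 3.6 with $\delta_1/2$, so that $z$ can be chosen within $\delta_1$ of $U^\top\hat p$.

Take a program that reaches $z$. No cut is at zero, so an arbitrarily small rescaling of its last combination moves $z_{T+1}$ off the cuts. We can then make its coefficients rational without changing any rounded point on the sample.

The last rounding moves each of the $N$ points by at most $s\sqrt d$. At most a fraction $(3R+1)^2/R_1^2$ of the rounded points have norm above $R_1$. By (4) and (8), the average loss on the sample is at most $\epsilon^2+2\delta$. Hence

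$$\mathbb E_{\mathbf f\sim\pi,\,u}\,\mathcal L(P,\mathbf f,u)\le\epsilon^2+3\delta.$$

*Step 2: one distribution for all instances.* The choice of $N$ did not depend on $\pi$. The priors on $\mathcal C$ form a compact convex set. The expected loss is bilinear in the prior and in a finitely supported distribution of programs, and it is upper semicontinuous in the prior. Fan's minimax theorem [26] therefore gives a finitely supported distribution of programs with

$$\sup_{\mathbf f\in\mathcal C}\mathbb E_{P,u}\,\mathcal L(P,\mathbf f,u)\le\epsilon^2+4\delta.$$

*Step 3: gradients only.* Draw $(P,u)$, and replace the Hessian term of (3) by

$$\eta^{-1}\big[\nabla\varphi_{i_t}(c_t+\eta(v-ac_t))-\nabla\varphi_{i_t}(c_t)\big].$$

This algorithm makes $5T$ gradient queries, with indices drawn in advance. It is zero-respecting, because neither rounding nor $\nabla q$ enlarges a support.

Let $\eta_j\to0$ and $\mathbf f^{(j)}\to\mathbf f$ in $\mathcal C$. If the exact run on $\mathbf f$ avoids the cuts, then the finite-difference run on $\mathbf f^{(j)}$ eventually has the same rounded points. Otherwise its squared gradient norm is still at most $\mathcal L_{\max}$. In both cases the upper limit of this squared norm is at most $\mathcal L(P,\mathbf f,u)$.

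There are finitely many pairs $(P,u)$, and $\mathcal C$ is compact. So one sufficiently small $\eta$ gives $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon^2+5\delta$ on all of $\mathcal C$. The algorithm uses no function values, so the normalization $f_i(0)=0$ is immaterial. ∎

### 4.2 Specific Complexities

By Theorem 3.1, a lower bound for randomized zero-respecting algorithms on instances of one size gives a quantum lower bound on $\mathcal F_\theta$, smaller by a factor of at most five. The same is true of a lower bound for unrestricted randomized algorithms. Applying this to the instance of [4] gives the following result.

**Corollary 4.2 (Quantum lower bound).** There is a universal constant $c>0$ with the following property. Let $n\ge1$, $\kappa\ge3$, $\Delta_y>0$ and $0<\epsilon^2\le cL\Delta$. Suppose that, for every size, $T$ quantum queries find an $\epsilon$-stationary point on the averaged smooth class $\mathcal F(L,\mu,\Delta,\Delta_y)$ with probability at least a fixed $\rho>0$. Then

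$$T\ge c\Big(n+\min\{\sqrt n\,\kappa,\ n^{3/4}\sqrt\kappa\}\frac{L\Delta}{\epsilon^2}\Big).$$

The proof, including the classical bound, is in Appendix E.

**Remark 4.3 (Tightness).** For $\kappa\ge\sqrt n$ and $\Delta_y\le\Delta$, the expected cost of the Catalyst method of [1] matches this bound up to logarithms. For $\kappa\le\sqrt n$, the same rate is attained in [4] under exact dual initialization. The constant $c$ does not depend on the success probability $\rho$.

**Remark 4.4 (Dimension).** The proof lets $D$ tend to infinity after all other parameters are fixed. It gives no useful bound on the required dimension, and it is consistent with the dimension-dependent speedups of [15, 16].

## 5 Conclusion

For finite-sum NC-SC problems with Lipschitz Hessians, dimension-free quantum algorithms save at most a factor of five in queries, up to arbitrarily small changes in the constants and accuracy. Classical zero-respecting lower bounds on these instances are therefore also limits on quantum algorithms. It remains open to find the best constant, to carry out the reduction in polynomial dimension, and to obtain a classical algorithm that needs no bound on the variation of the Hessian.

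## Appendix A. Proofs for the Matrix Noise

### A.1 Proof of Lemma 3.2

Put $\phi(Y)=\langle h(Y)-Y,B\rangle$ and $g=e^{\mathrm iD\phi}$. The density of $A-B$ is the squared modulus of the Fourier transform of $\gamma^{1/2}g$.

The transform of $\gamma^{1/2}$ is $\gamma_1^{1/2}$, where $\gamma_1$ is Gaussian with covariance $v\,\mathrm{Id}$ and $v=1/(4\sigma^2D)$. Write the transform of $\gamma^{1/2}g$ as $\gamma_1^{1/2}g_1$.

The Fourier transform multiplies each Hermite coefficient by a power of $-\mathrm i$. It therefore preserves the sum of the squared moduli of these coefficients, weighted by degree. This sum is the Gaussian Dirichlet form, so

$$v\,\mathbb E_{\gamma_1}\|\nabla g_1\|_F^2=\frac{\sigma^2}D\mathbb E_\gamma\|\nabla g\|_F^2=\sigma^2D\,\mathbb E_\gamma\|\nabla\phi\|_F^2.$$

The logarithmic Sobolev inequality [23] bounds the relative entropy of $|g_1|^2\gamma_1$ with respect to $\gamma_1$ by twice this quantity. The transport inequality [24] bounds the squared Wasserstein distance by $2v$ times that entropy. Hence

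$$W_2^2(|g_1|^2\gamma_1,\gamma_1)\le\mathbb E_\gamma\|\nabla\phi\|_F^2.$$

Let $Z=(I+\mathrm iY/\tau)^{-1}$. Differentiating (5) gives $\nabla\phi=\mathrm{Re}(ZBZ)-B$. Since $\|Z\|\le1$ and $\|Z-I\|\le\|Y\|/\tau$,

$$\|\nabla\phi\|_F\le2\|Y\|\|B\|_F/\tau.$$

The standard operator-norm bound for Gaussian symmetric matrices gives $\mathbb E_\gamma\|Y\|^2\le C\sigma^2$ and $\mathbb E_{\gamma_1}\|A\|\le C/\sigma$. The operator norm is 1-Lipschitz with respect to the Frobenius norm. Therefore

$$\mathbb E\|A-B\|\le C/\sigma+C\sigma\|B\|_F/\tau.$$

Substituting $\tau=\sigma^2$ completes the proof. ∎

### A.2 Proof of Lemma 3.5

Let $\Pi$ be the orthogonal projection onto $\tilde p^\perp$. Decompose $\mathbb S$ orthogonally as $\mathbb S_0\oplus\mathbb S_1$, with $\mathbb S_0=\Pi\mathbb S\Pi$.

The product $A\tilde p$ depends only on the $\mathbb S_1$-part of $A$, and the Fourier transform factors over this decomposition. So $\mathsf V$ commutes with multiplication by every bounded function of $\Pi Y\Pi$. This proves the identity with

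$$E=h(Y)-h(\Pi Y\Pi).$$

Since $|h|\le\tau/2$ on $\mathbb R$, we have $\|E\|\le\tau$.

For the rank, use an orthonormal basis whose last vector is parallel to $\tilde p$. Write

$$Y-\mathrm i\tau I=\begin{pmatrix}Z_0&b\\b^\top&a\end{pmatrix}.$$

This matrix and $Z_0$ are both invertible. The Schur complement formula gives

$$(Y-\mathrm i\tau I)^{-1}-\begin{pmatrix}Z_0^{-1}&0\\0&0\end{pmatrix}=\frac{rr^\top}{a-b^\top Z_0^{-1}b},\qquad r=\begin{pmatrix}-Z_0^{-1}b\\1\end{pmatrix}.$$

Because $h(0)=0$, the matrix $E$ is $\tau^2$ times the real part of the left side. The real part of a complex rank-one matrix has rank at most two. ∎

## Appendix B. Proof of Lemma 3.3

Let $\bar U=U(U^\top U)^{-1/2}$. This is a block-diagonal isometry, and $\|U-\bar U\|\to0$ in probability as $D\to\infty$. Define

$$\bar F_i=q+\varphi_i^\oplus\circ\bar U^\top,\qquad F_i^\circ=q+\chi_{\rm rad}\,(\varphi_i^\oplus\circ\bar U^\top).$$

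The instance $\bar{\mathbf F}$ is the orthogonal sum of $\mathbf f^\oplus$ and a copy of $q$. Its Hessians lie in $\mathcal K_{\theta/2}$, and it obeys the bounds $\Delta$ and $\Delta_y$. Moreover,

$$\|\nabla\bar\Phi(x)\|\ge\|\nabla\Phi^\oplus(\bar U_x^\top x)\|,\qquad\|\bar y^*(x)\|\le(M+2L\|x\|)/\mu.\tag{9}$$

**Hessians after the cutoff.** For $\|p\|\ge1$, the function $\varphi_i^\oplus\circ\bar U^\top$ is $O(\|p\|^2)$ and its gradient is $O(\|p\|)$. The constants depend only on $n,L,M$. Also,

$$\|\nabla^r\chi_{\rm rad}(p)\|=O(\Lambda^{-1}\|p\|^{-r}),\qquad r=1,2.$$

Consequently,

$$\nabla^2F_i^\circ=\chi_{\rm rad}\nabla^2\bar F_i+(1-\chi_{\rm rad})\nabla^2q+O(1/\Lambda).$$

By convexity, these tuples lie in $\mathcal K_{3\theta/4}$ when $\Lambda$ is large.

**The inner region.** Let $\|x\|<e^{\Lambda u_0}$. For large $\Lambda$, (9) puts $(x,\bar y^*(x))$ in the interior of $\{\chi_{\rm rad}=1\}$. By strong concavity, $\bar y^*(x)$ also maximizes $F^\circ(x,\cdot)$. Thus $\Phi^\circ=\bar\Phi$ on this ball, and the initial dual error is unchanged.

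**The primal gap.** Put $m_0=\bar\Phi(0)-\Delta$, so that $|m_0|\le\Delta+M^2/(2\mu)$. Fix any $x$ and let $y=\bar y^*(x)$. The intermediate value theorem gives $t\in[0,1]$ with $t=\chi_{\rm rad}(x,ty)$.

The function $\bar F(x,\cdot)+\frac\mu2\|\cdot\|^2$ is concave. Applying this between $0$ and $y$ gives

$$F^\circ(x,ty)\ge t^2\bar\Phi(x)+(1-t)\Big[t\bar F(x,0)+\tfrac12(L+\theta/2)\|x\|^2\Big].$$

Since $\bar F(x,0)\ge-M\|x\|-\frac L2\|x\|^2$, the bracket is at least $\frac\theta4\|x\|^2-M\|x\|$.

If $t<1$, then $\|(x,y)\|\ge e^{\Lambda/3}$. By (9), the bracket then exceeds $2|m_0|$ for large $\Lambda$. In every case,

$$\Phi^\circ(x)\ge t^2m_0+2(1-t)|m_0|\ge m_0.$$

So the gap of $\Phi^\circ$ is at most $\Delta$. We also require $Le^\Lambda>\epsilon$. None of these conditions on $\Lambda$ involves $N$, $D$ or $\delta_1$.

**Comparison with $F$.** The functions $F_i$ and $F_i^\circ$ agree outside the ball of radius $R$. On that ball, and when $\|U\|\le2$, their difference has three sources.

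1. *Taylor gluing.* In the coordinates of one original instance, the derivatives of order $r\le2$ of the Taylor error are $O(s^{3-r})$. Those of the partition of unity are $O((K/s)^r)$. At most $2^d$ terms are nonzero at a point. The glued error therefore has $C^2$ norm $O(K^2s)=O(1/N)$ on $[-N,N]^d$. The product partition glues each summand separately, and the scaled direct sum preserves this bound. For large $N$, the relevant points lie in these cubes.

2. *Replacing $\bar U$ by $U$.* For fixed $N$, this changes $\varphi_i^\oplus\circ\bar U^\top$ by $o(1)$ in $C^2$ on the ball, in probability.

3. *Replacing $B_{i,c}$ by $A_{i,c}$.* This contributes at most $C_N\max_{i,c}\|A_{i,c}-B_{i,c}\|$. The number of matrices and the norms $\|B_{i,c}\|_F$ are bounded independently of $D$. By Lemma 3.2 and Markov's inequality, this contribution is arbitrarily small, with probability arbitrarily close to one, for large $\sigma$.

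Thus, for any prescribed $t_0>0$, we can ensure that $\max_i\|F_i-F_i^\circ\|_{C^2}\le t_0$, $\|U-\bar U\|\le t_0$ and $\max\|A_{i,c}-B_{i,c}\|\le1$, with probability at least $1-\rho/5$.

For small $t_0$, (2) gives $\mathbf F\in\mathcal F_\theta$. On the same event, (6) bounds the third derivatives and initial gradients by some $M'$ independent of $D$. This proves part 1.

For part 2, suppose first that $\ell_0(\hat p)>u_0$. Then $F(x,\cdot)=q(x,\cdot)$ for all $x$ near $\hat x$, so $\|\nabla\Phi_F(\hat x)\|\ge Le^\Lambda>\epsilon$. A safe successful output must therefore satisfy $\|\hat x\|<e^{\Lambda u_0}\le R$. There $\Phi^\circ=\bar\Phi$. The remaining claims follow from (2), (9) and the Lipschitz continuity of $\nabla\Phi^\oplus$, once $t_0$ is small. ∎

## Appendix C. Proof of Lemma 3.4

Condition on $U$, $A$ and all shifts other than $u=u_j$. For $I\subseteq\mathbb Z$, let $\Pi_I$ project onto the labels with $\ell_j(p)\in I$. Partition $\mathbb Z$ into the following sets:

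- $I_0(u)=\mathbb Z\setminus[0,2^b)$;
- for $1\le l\le b$, the set $I_l(u)$ of $b$-bit integers whose first difference from $u$, reading from the most significant bit, is at position $l$;
- $I_{b+1}(u)=\{u\}$.

For fixed $l$, the sets $I_l(u)$ are equal or disjoint as $u$ varies.

When $\ell_j(p)\ne u$, the value and gradient of (6) depend on $u$ only through whether $\ell_j(p)<u$. Therefore $O_{\mathbf F}\Pi_{I_l(u)}$ is determined by $l$ and the set $I=I_l(u)$. Call this operator $O_{l,I}$. For each $l$ and each vector $\psi$,

$$\sum_I\|O_{l,I}\psi\|^2=\sum_I\|\Pi_I\psi\|^2\le\|\psi\|^2.\tag{10}$$

Let $W_1,W_2,\dots$ be the algorithm's unitaries. Its state after $t\le T$ queries is

$$\psi_u=\sum_{l_1,\dots,l_t}W_tO_{l_t,I_{l_t}(u)}\cdots W_1O_{l_1,I_{l_1}(u)}\psi_0.$$

Fix $(l_1,\dots,l_t)$. Apply $\Pi_{\{u\}}$ to the corresponding term, and sum the squared norms over $u$. The sum only increases if the sets $I$ and the final value $u$ range independently. Repeated use of (10) bounds the enlarged sum by one.

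There are at most $(b+2)^T$ sequences $(l_1,\dots,l_t)$. By the Cauchy–Schwarz inequality,

$$\sum_u\|\Pi_{\{u\}}\psi_u\|^2\le(b+2)^{2T}.$$

Dividing by $2^b$ proves the lemma. ∎

## Appendix D. Proof of Proposition 3.6

### D.1 Removing Unsafe Queries and Purifying the Noise

For each cell $c$, choose a smooth function $\bar\chi_c:\mathbb R^m\to[0,1]$ with bounded derivatives. It equals one at the points of the cell that have no coordinate in a slot containing a cut. Its support lies in the interior of $\{\chi_c=1\}$. These supports are disjoint, and each has positive distance from the complement of its cell.

Define a *modified run* by multiplying the state, before each query, by

$$\mathbf1[\ell_0(p)>u_0]+\mathbf1[\ell_0(p)<u_0]\sum_c\bar\chi_c(U^\top p).$$

This multiplier lies in $[0,1]$ and equals one at safe points. By a telescoping sum and (7), the real and modified final states are within $T\sqrt w$ in mean-square norm. The output is unsafe with probability at most $w$.

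There are finitely many choices of shifts. It therefore suffices to fix them and prove the following claim.

> **Claim.** In the modified final state, the part with $\|\hat p\|\le R$ and $\mathrm{dist}(U^\top\hat p,\mathcal R)>\delta_1$ has mean-square norm $o(1)$.

For each $\alpha=(i,c)$, hold $A_\alpha$ in a register with initial wavefunction $\hat\omega_{B_\alpha}$. The oracle acts diagonally on these registers, so this reproduces the run with random matrices.

Pass to the Fourier variables $Y_\alpha$, and multiply the state by $\prod_\alpha e^{-\mathrm iD\langle h(Y_\alpha),B_\alpha\rangle}$. For each $U$, this is a unitary on the new registers only. It does not change the norm in the claim, and it makes the initial state independent of $U$.

By Lemma 3.5, a modified query is now a finite sum of operators of two kinds. The first handles $\ell_0(p)>u_0$ and is independent of $U$. The others, one for each $\alpha=(i,c)$, have the form

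$$e^{-\mathrm iD\langle E_\alpha,B_\alpha\rangle}\,\mathsf V_\alpha\,e^{\mathrm iD\langle E_\alpha,B_\alpha\rangle}\,\bar\chi_c(U^\top p)\,\Pi_i.\tag{11}$$

Here $\Pi_i$ projects onto labels with index $i$ and $\ell_0(p)<u_0$; all such labels have $\|p\|\le R$. The unitary $\mathsf V_\alpha$ is independent of $U$.

The matrix $E_\alpha$ is a measurable function of the *extended label* $\zeta=(\xi,(Y_\alpha)_\alpha)$. It has rank at most two and norm at most $\tau$. We regard states as workspace-valued functions of $(U,\zeta)$.

### D.2 Confined States

Consider sequences $\psi=(\psi_D)$ of states that are smooth in $U$, have bounded derivatives for each $D$, and have norm at most one for every $U$. Write

$$\|\psi\|_2^2=\mathbb E_U\|\psi(U)\|^2.$$

For a block subspace $S\subseteq\mathbb R^m$, let $\nabla_S$ denote differentiation along the block-diagonal directions $\dot U$ with $\dot US=0$. Derivative tensors carry the Hilbert–Schmidt norm.

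Call $\psi$ **$(S,\beta)$-confined** if

$$\limsup_{D\to\infty}D^{-r}\|\nabla_S^r\psi\|_2\le\beta^r\qquad\text{for every }r\ge1.$$

The initial state is $(\{0\},\beta)$-confined for every $\beta>0$.

**Lemma D.1.** Let $\psi$ be $(S,\beta)$-confined, with $\beta>0$.

1. Confinement is preserved by contractions independent of $U$, and by enlarging $S$ or $\beta$.
2. Let $g(U,\zeta)$ be a scalar multiplier, smooth in $U$ with bounded derivatives and $|g|\le1$. Suppose $\limsup_D\sup_{U,\zeta}D^{-r}\|\nabla_S^rg\|\le\beta_1^r$ for all $r\ge1$. Then $g\psi$ is $(S,\beta+\beta_1)$-confined.
3. Let $v(\zeta)\in\mathbb R^{2D}$ be measurable, with $\|v\|\le a$ for a constant $a>0$. Then
$$\big\|\mathbf1[\mathrm{dist}(U^\top v,S)>3a\beta\sqrt m]\,\psi\big\|_2\to0.$$

*Proof.* Part 1 is immediate. Part 2 follows from the Leibniz rule and the binomial theorem.

For part 3, let $X$ be a standard Gaussian variable and $\phi$ a smooth Hilbert-space-valued function of $X$. Integration by parts gives

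$$\|X\phi\|_2^2\le\|\phi\|_2^2+2\|X\phi\|_2\|\phi'\|_2,$$

and hence $\|X\phi\|_2\le2\|\phi'\|_2+\|\phi\|_2$. By induction,

$$\|X^r\phi\|_2\le2^r\|\phi^{(r)}\|_2+C_r\sum_{j<r}\|\phi^{(j)}\|_2.\tag{12}$$

Choose an orthonormal basis of $S^\perp$ in which each vector $e$ lies in one of the two blocks. For fixed $\zeta$, we have $\langle e,U^\top v\rangle=a'X/\sqrt D$. Here $0\le a'\le a$, and $X$ is a standard Gaussian coordinate of $\sqrt DU$ in one of the directions of $\nabla_S$. Differentiation in $X$ is $D^{-1/2}$ times differentiation in that unit direction.

Apply (12), and integrate over $\zeta$ and the other Gaussian coordinates. This gives

$$\limsup_D\|\langle e,U^\top v\rangle^r\psi\|_2\le(2a\beta)^r.$$

The part of $\psi$ with $|\langle e,U^\top v\rangle|>3a\beta$ thus has limiting norm at most $(2/3)^r$. Let $r\to\infty$, and sum over the at most $m$ basis vectors. ∎

**Lemma D.2 (One phase adds two vectors).** Let $\psi$ be $(S,\beta)$-confined. Up to $o(1)$ in $\|\cdot\|_2$, the state $e^{\pm\mathrm iD\langle E_\alpha,B_\alpha\rangle}\psi$ is a finite sum of $(S',C\beta)$-confined states.

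Each $S'$ is the block span of $S$ and two vectors $J'_\alpha b_1^*,J'_\alpha b_2^*$, with $b_1^*,b_2^*\in\mathbb R\times S$. The number of terms and the subspaces do not depend on $D$. The constant is $C=1+16\tau\sqrt m\max_\alpha\|J_\alpha\|$.

*Proof.* Choose a measurable spectral decomposition

$$E_\alpha=\sum_{k=1}^2\lambda_k(a_k,v_k)(a_k,v_k)^\top,$$

with unit vectors $(a_k,v_k)$ and $|\lambda_k|\le\tau$. Put $b_k=(a_k,U^\top v_k)$. The phase is $\pm D\phi$, where

$$\phi=\sum_{k=1}^2\lambda_kb_k^\top J_\alpha b_k.$$

Choose finitely many smooth nonnegative functions $\vartheta(b_1,b_2)$, with supports of diameter at most $\beta$. Their sum is at most one, and equals one when $\|b_1\|,\|b_2\|\le2$. Since $\mathbb P(\|U\|>2)\to0$,

$$\psi=\sum_\vartheta\vartheta\psi+o(1).$$

By Lemma D.1(3), a term is $o(1)$ unless the support of $\vartheta$ contains a pair whose entries are both within $3\beta\sqrt m$ of $\mathbb R\times S$. For each remaining term, we can fix $b_1^*,b_2^*\in\mathbb R\times S$ such that

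$$\|b_k-b_k^*\|\le4\beta\sqrt m$$

throughout the support. Define $S'$ from these vectors.

If $\dot US'=0$, then $\dot U^\top v_k$ is orthogonal to $J'_\alpha b_k^*$. The derivative of $\phi$ along $\dot U$ is therefore

$$2\sum_k\lambda_k\langle\dot U^\top v_k,\ J'_\alpha(b_k-b_k^*)\rangle.$$

So $\|\nabla_{S'}\phi\|\le(C-1)\beta$ on the support of $\vartheta$.

Both $\phi$ and $\vartheta$ depend on $U$ through at most $2m$ linear functionals of norm at most one. On this support, their derivative tensors of any fixed order are bounded independently of $D$ and $\zeta$. Hence

$$D^{-r}\big\|\nabla_{S'}^r(\vartheta e^{\pm\mathrm iD\phi})\big\|\le((C-1)\beta)^r+O(1/D).$$

Parts 1 and 2 of Lemma D.1 complete the proof. ∎

### D.3 Proof of the Claim

Fix a small $\beta>0$. We show by induction that, after $t$ modified queries, the state is $o(1)$ plus a finite sum of $(S,C^{2t}\beta)$-confined states. Each $S$ will be the block span of the list produced by a $t$-stage program on the direct sum, with all its points $z_1,\dots,z_t$ in cells.

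This holds for $t=0$. All subsequent operators are contractions, so errors of size $o(1)$ remain so. The algorithm's own unitaries preserve confinement. The branch $\ell_0(p)>u_0$ also preserves it, and corresponds to a stage with all coefficients zero.

Now apply a branch (11), with $\alpha=(i,c)$, to a term confined to $S$. By Lemma D.1(3), the result is $o(1)$ unless $S$ comes within $3R\sqrt m\,C^{2t}\beta$ of the support of $\bar\chi_c$. For small $\beta$, this implies that $S$ contains a point of the open cell $c$. The program chooses that point and the index $i$ for its next stage.

Multiplication by $\bar\chi_c(U^\top p)\Pi_i$ preserves confinement, by Lemma D.1(2) with $\beta_1=0$. The operator $\mathsf V_\alpha$ preserves it too. By Lemma D.2, each of the two phases appends two vectors $J'_{i,c}(a,v)$, with $v$ in the current block span, and multiplies the confinement parameter by $C$. These are the four vectors of one stage. This completes the induction.

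After $T$ queries, every subspace $S$ in the sum is contained in $\mathcal R$. Take $\beta$ so small that also $3R\sqrt m\,C^{2T}\beta\le\delta_1$. Apply Lemma D.1(3) to each term, with $v=\hat p\,\mathbf1[\|\hat p\|\le R]$. This proves the claim, and with it Proposition 3.6. ∎

## Appendix E. Proof of Corollary 4.2

Apply Theorem 3.1 to the base class $\mathcal F(L-\theta,\mu+\theta,\Delta-\theta,0)$, with a sufficiently small $\theta\le\Delta_y$. After renaming the constants, it suffices to prove a classical statement for $\kappa\ge2$: a zero-respecting algorithm with indices drawn in advance needs the stated number of queries to achieve $\mathbb E\|\nabla\Phi(\hat x)\|^2<2\epsilon^2$.

We use the construction of Zhou [4], and verify it here for completeness.

**The term $n$.** On $\mathbb R^n\times\mathbb R$, take

$$f_i=\tfrac L2\|x\|^2-2\sqrt n\,\epsilon x_i-\tfrac\mu2y^2.$$

Its gap is $2\epsilon^2/L\le\Delta$. After at most $n/2$ queries, at least half the coordinates of the output are zero. Then $\|\nabla\Phi(\hat x)\|^2\ge2\epsilon^2$.

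**The primal chain.** On $\mathbb R^{k+1}$, let

$$G(x)=\tfrac12(x_1-1)^2+\tfrac12\sum_{j=1}^k(x_j-x_{j+1})^2+\sum_{j=1}^k\Gamma(x_j),\qquad\Gamma(t)=120\int_1^t\frac{v^2(v-1)}{1+v^2}\,dv.$$

We use the following facts from [7, Part II, Lemmas 2–4], also used in [1]:

- $G(0)-\inf G\le\frac12+10k$;
- $\|\nabla G(x)\|\ge\frac14$ whenever $x_k=x_{k+1}=0$;
- $\Gamma'(0)=0$, $|\Gamma''|\le360$, and $\Gamma'''$ is bounded.

**The dual paths.** Put

$$\varpi=\frac L{16\sqrt n},\qquad r=\max\{2,\lfloor\sqrt{\varpi/\mu}\rfloor\},\qquad H=\mu I+\varpi P,$$

where $P$ is the Laplacian of a path on $r$ vertices. Let $v=H^{-1}e_1$, $a=v_1$ and $b=v_r$.

Summing rows $j+1,\dots,r$ of $Hv=e_1$ gives $\varpi(v_j-v_{j+1})=\mu\sum_{l>j}v_l$. Hence $v$ is positive and decreasing, and $a/b\le(1+\mu r/\varpi)^{r-1}$. It follows that

$$\tfrac13\min\{1,\varpi/\mu\}\le b/a\le1,\qquad a\ge\frac1{\mu+\varpi}\ge\frac1L.$$

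For a small universal constant $c_1$, put $\beta^2=c_1L/a\le c_1L^2$ and $\lambda=\beta^2b$. Define

$$g(x)=\lambda G(x)-\frac{\beta^2}2\sum_{j=1}^k\big(ax_j^2+ax_{j+1}^2-2bx_jx_{j+1}\big).$$

The cross terms cancel, so $g$ is separable. It is $364c_1L$-smooth, and $\partial_jg=0$ at $x_j=0$ for $j\ge2$.

Introduce paths $y^1,\dots,y^k\in\mathbb R^r$. Assign every path edge an independent uniform owner in $\{1,\dots,n\}$, and let $P_i$ be the Laplacian of the edges owned by $i$. Set

$$f_i(x,y)=g(x)+\beta\sum_{j=1}^k\big(x_jy_1^j-x_{j+1}y_r^j\big)-\frac\mu2\|y\|^2-\frac{n\varpi}2y^\top P_iy.$$

The average is $\mu$-strongly concave in $y$, with $\Phi=\lambda G$ and $y^*(0)=0$.

Since $\sum_iP_i^2\preceq4\sum_iP_i\preceq16I$, the last terms have averaged smoothness at most $4\sqrt n\,\varpi=L/4$. The total averaged smoothness is thus at most

$$364c_1L+\sqrt2\beta+\mu+L/4\le L.$$

Replace $f_i(z)$ by $t^2f_i(z/t)$, where $t=8\epsilon/\lambda$, and take

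$$k=\Big\lfloor\frac{\lambda\Delta}{704\epsilon^2}\Big\rfloor.$$

Suppose first that $k\ge2$. The gap is then at most $\Delta$, and $\|\nabla\Phi(x)\|\ge2\epsilon$ whenever $x_k=x_{k+1}=0$. These finitely many instances have Lipschitz Hessians, so they share a common size.

**Counting queries.** Order the coordinates as $x_1,y^1,x_2,y^2,\dots$. A zero-respecting query exposes at most the next coordinate. It crosses a path edge only if it uses the owner of that edge. Exposing $x_k$ requires $e=(k-1)(r-1)$ crossings, in order.

Fix the index sequence, and match the owners to it greedily. Given the earlier owners, the next wait is at most $j$ with probability at most $j/n$. So the total wait stochastically dominates a sum of $e$ independent uniform variables on $\{1,\dots,n\}$. By symmetry, that sum is at least $en/2$ with probability at least $1/2$.

Fewer than $en/2$ queries therefore leave $\mathbb E\|\nabla\Phi(\hat x)\|^2\ge2\epsilon^2$. Finally,

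$$en=\Omega\Big(\frac{nr\lambda\Delta}{\epsilon^2}\Big)=\Omega\Big(\min\{\sqrt n\,\kappa,\ n^{3/4}\sqrt\kappa\}\frac{L\Delta}{\epsilon^2}\Big).$$

If instead $k<2$, then $\epsilon^2\le cL\Delta$ forces $\varpi<\mu$ when $c$ is small. In that case $\sqrt n\,\kappa L\Delta/\epsilon^2=O(n\lambda\Delta/\epsilon^2)=O(n)$, and the first instance already gives the bound. ∎
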